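\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wick}[1]{{:}#1{:}}
\begin{document}

\title{Entanglement in random pure states with an arbitrary time-reversal symmetry: Extremal classes for large unequal bipartitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The orthogonal and symplectic ensembles of random pure states describe time reversals that act on two subsystems separately. We consider every antiunitary involution $T$ of $\mathbb C^N\otimes\mathbb C^M$. For $M\ge N\to\infty$ we obtain the leading $T$-dependent terms in the density of Schmidt eigenvalues and in the average von Neumann entropy. They are determined by a signed operator Schmidt spectrum of $T$. We then prove an exact extremal principle, valid when $M\ge(1+\delta)N$ and $M$ is large in terms of $\delta>0$. Among all time reversals, the orthogonal class alone minimizes the average entropy and, for even $M$ and $N$, the symplectic class alone maximizes it. For large, nearly equal dimensions the same bounds hold up to an error $o(1/M)$.
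\end{abstract}

\section{Introduction}

Random pure states are the standard model for the entanglement of chaotic eigenstates. Without symmetry, their average von Neumann entropy is given by Page's formula \cite{Page,Sen}. Time-reversal symmetry changes this average. Real states were treated by Vivo \cite{Vivo}. Kumar and Pandey \cite{KP} found the spectral density and the average entropy in all three of Dyson's classes. They observed from the values of their formulas that the symplectic class is the most entangled, also when its Kramers degeneracy is counted in the dimensions. Recent exact results for the classical ensembles include \cite{FN,HWWF}.

In a bipartite system, however, time reversal comes in many more than two forms. The orthogonal and symplectic classes arise when $T=T_{\mathbb A}\otimes T_{\mathbb B}$ with $T_{\mathbb A}^2=T_{\mathbb B}^2=\pm1$; see \cite{YMG}. A general $T$ does not factorize. It may exchange the subsystems, or contain an interaction between them. The time reversals of $\mathbb C^N\otimes\mathbb C^M$ form a manifold of dimension $MN(MN+1)/2$, and for a general member the joint density of Schmidt eigenvalues is not known. Which member produces the most entanglement, and which the least?

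Our purpose is to answer this question in large dimensions. Theorems \ref{th:density} and \ref{th:entropy} give the symmetry-dependent part of the spectral density and of the entropy for every $T$, when $M\ge N\to\infty$. Theorem \ref{th:main} shows that the two classical ensembles are the exact and unique extremes when $M$ is large and $M/N$ stays away from one. The maximum requires even dimensions. There are other concave measures of entanglement for which the symplectic class is not the maximum.

The closest earlier results concern independent entries. The correction to the Mar\v cenko--Pastur law is known for real entries \cite{BS04}, for $\beta$-ensembles \cite{DE}, and for independent complex entries with a nonzero second moment \cite{NY}. The Gaussian case of the last model is the Laguerre crossover of \cite{KP2}. For general correlated Gaussian matrices, \cite{BBH} controls the leading order. We borrow from that work the idea of estimating crossings after Gaussian interpolation, and from \cite{HT} the use of the Poincar\'e inequality. The additional point needed here is an error term that vanishes quadratically at the classical ensembles. This turns an asymptotic formula into an exact inequality.

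The paper is arranged as follows. Section 2 treats the Gaussian ensembles. Section 3 describes time reversals of a bipartite system. Section 4 gives the density of Schmidt eigenvalues and section 5 the average entropy. Section 6 concludes. The longer proofs are in the appendices.

\section{Wishart--Laguerre ensembles with a symmetry}

Throughout, $2\le N\le M$, $c=N/M$, $r=\sqrt c$ and $L=\sqrt{MN}$. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms. For an $MN\times MN$ matrix we put $|B|=\|B\|_2/L$. The positive constants $K$ and $\kappa$ may change from line to line.

\subsection{Probability distribution}

Let $C$ be a complex symmetric $MN\times MN$ matrix with $\|C\|\le1$. Let $X$ be the centred Gaussian $N\times M$ matrix with
\begin{equation}\label{cov}
\av{X_{a\alpha}\bar X_{b\beta}}_C=\delta_{ab}\delta_{\alpha\beta},\qquad
\av{X_{a\alpha}X_{b\beta}}_C=C_{a\alpha,b\beta}.
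\end{equation}
Its real covariance has eigenvalues $(1\pm s)/2$, where $s$ runs over the singular values of $C$. Thus $X$ is the image of a standard Gaussian vector under a real-linear contraction. We put
\[
W=XX^\dagger,\qquad H=\frac{W-M-N}{L},\qquad \Phi_f(C)=\av{\Tr f(H)}_C .
\]
The case $C=0$ is the Laguerre unitary ensemble.

We call $C$ a \emph{symmetry} if it is unitary. A \emph{product symmetry} has the form $U_{\mathbb A}\otimes U_{\mathbb B}$. Its factors are either both symmetric (class $\sigma=+1$) or both antisymmetric (class $\sigma=-1$).

Rearrange $C$ into the $N^2\times M^2$ matrix $\hat C_{ab,\alpha\beta}=C_{a\alpha,b\beta}$. Let $\Pi$ be the swap on $\mathbb C^N\otimes\mathbb C^N$, and define
\begin{equation}\label{chi}
\Omega=\hat C\hat C^\dagger/L^2,\qquad \chi_m(C)=\Tr(\Omega^m\Pi)=\sum_j(p_j^+)^m-\sum_j(p_j^-)^m .
\end{equation}
Since $C$ is symmetric, $\hat C$ intertwines the two swaps, so $\Omega$ commutes with $\Pi$. The $p_j^\pm$ are its eigenvalues in the sectors $\Pi=\pm1$. For a symmetry they sum to one, and they are the operator Schmidt weights of $C$. A product symmetry has $\chi_m=\sigma$ for all $m$.

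\subsection{Spectral densities for eigenvalues}

Let $\ell_i$ be the orthonormal polynomials for the weight $y^{M-N}e^{-y}$, with positive leading coefficients. Let $f_{ij}$ be the matrix elements of $f((y-M-N)/L)$ in this basis. For the hook partition $\mu=(a+1,1^b)$, let $s_\mu$ be the Schur polynomial and $(z)_\mu=\prod_{j=-b}^a(z+j)$.

Colons denote Wick ordering with respect to $C=0$, that is, $\wick P=\exp(-\sum\partial_{a\alpha}\bar\partial_{a\alpha})P$. Consequently $\av{\wick P}_C$ is the Wick sum in which $X$ is paired only with $X$, and $\bar X$ only with $\bar X$.

\begin{proposition}\label{pr:hook}
For every polynomial $f$ and all $M$, $N$ and $C$,
\begin{equation}\label{hook}
\Phi_f(C)-\Phi_f(0)=\sum_{a\ge0}\sum_{b=0}^{N-1}(-1)^b f_{N+a,N-1-b}\,
\frac{\av{\wick{s_\mu(W)}}_C}{\sqrt{(N)_\mu(M)_\mu}} .
\end{equation}
\end{proposition}

\begin{proof}
For a partition $\mu$ put $D_\mu=\det[\ell_{\mu_i+N-i}(y_j)]$, where the $y_j$ are the eigenvalues of $W$. The ratios $D_\mu/D_\emptyset$ are orthonormal when $C=0$. Each is orthogonal to the symmetric polynomials of lower degree. By averaging over $U(N)\times U(M)$, it is orthogonal to all polynomials in $X,\bar X$ of lower degree. It is therefore the Wick ordering of its leading term \cite{Janson}. For a hook, this term is $s_\mu/\sqrt{(N)_\mu(M)_\mu}$.

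Multiplication by $\Tr f(H)$ is a one-particle operator. Apart from its diagonal term $\Phi_f(0)$, it replaces one index $N-1-b$ in $D_\emptyset$ by an index $N+a$. Reordering the rows gives the sign $(-1)^b$. Divide by $D_\emptyset$ and average.
\end{proof}

For large $N$, only the invariants \eqref{chi} survive in \eqref{hook}. Put
\[
\hat f_k=\frac1\pi\int_0^\pi f(2\cos\theta)\cos k\theta\,d\theta,\qquad
R_f(C)=\Phi_f(C)-\Phi_f(0)-\sum_{m\ge1}\hat f_{2m}\chi_m(C).
\]

\begin{proposition}\label{pr:main}
Fix $h\in C_c^\infty(\mathbb R)$ and an integer $j\ge0$. Let $f(x)=x^jh(ax+b)$, with real $a,b$ in a bounded set. As $N\to\infty$,
\begin{equation}\label{negl}
R_f(C)=o(1),\qquad R_f(C)-R_f(C_0)=o(1)\,|C-C_0|^2 ,
\end{equation}
uniformly in $M\ge N$, in $a,b$, in all symmetries $C$ and in all product symmetries $C_0$.
\end{proposition}

The proof is given in appendices A and B.

\section{Bipartite system}

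We identify a vector of $\mathcal H_{\mathbb A}\otimes\mathcal H_{\mathbb B}=\mathbb C^N\otimes\mathbb C^M$ with an $N\times M$ matrix $\Psi$. The Schmidt eigenvalues $\lambda_i$ of a unit vector are the eigenvalues of $\rho=\Psi\Psi^\dagger$.

A \emph{time reversal} is an antiunitary operator $T$ with $T^2=1$. (If $T^2=-1$, no state is invariant.) It has the form $T\Psi=C\bar\Psi$, where $C$ is a symmetry. Its fixed vectors form a real space $\mathcal V_T$ of dimension $MN$. The \emph{random pure state with symmetry $T$} is a uniformly distributed unit vector of $\mathcal V_T$. A standard Gaussian vector of $\mathcal V_T$ satisfies \eqref{cov}, so this state is $X/\|X\|_2$.

Up to local unitaries, product symmetries of class $+1$ give real matrices. This is the orthogonal class. Those of class $-1$ exist for even $M,N$ and give quaternionic matrices of size $N/2\times M/2$. This is the symplectic class.

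Other symmetries occur naturally. If $U_1$ and $U_2$ are symmetric unitaries, the Floquet operator $U_2U_1$ is reversed by $T\Psi=\overline{U_1\Psi}$. When $U_1$ consists of $q$ controlled-$Z$ gates on disjoint pairs of qubits across the cut, $\chi_m=2^{-q(m-1)}$. When $M=N$ and $T$ is complex conjugation combined with exchange of the subsystems, $\chi_m=N^{1-2m}$.

Let $d_\sigma(T)$ be the distance, in the norm $|\cdot|$, from $C$ to the product symmetries of class $\sigma$.

\begin{lemma}\label{le:dist}
If the class $\sigma$ is nonempty, every time reversal satisfies
\[
0\le1-\sigma\chi_m\le(m+1)\,d_\sigma^2,\qquad d_\sigma^2\le4(1-\sigma\chi_2).
\]
\end{lemma}

\begin{proof}
Let $p=\max_jp_j^\sigma$. By \eqref{chi}, $p^m-(1-p)\le\sigma\chi_m\le1$ and $\sigma\chi_2\le p$. By the singular value decomposition of $\hat C$, the minimum of $|C-A\otimes B|^2$ over $A^T=\sigma A$ and $B^T=\sigma B$ is $1-p$. Hence $1-p\le d_\sigma^2$, which gives the first assertion.

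By the Takagi and Youla normal forms \cite{HJ}, the minimizing $A$ and $B$ have unitary polar factors of the same symmetry type. Their tensor product $C_0$ is a polar factor of $A\otimes B$, and hence a unitary nearest to it. Since $C$ is unitary, $|C-C_0|\le2|C-A\otimes B|=2\sqrt{1-p}$.
\end{proof}

\section{Fixed trace ensembles}

Let $\mathcal R_T(\lambda)$ be the level density of the Schmidt eigenvalues, normalized to $N$. Let $\mathcal R^{(2)}(\lambda)$ be the density without symmetry, which is known exactly \cite{KP}. Put $x(\lambda)=(MN\lambda-M-N)/L$.

\begin{theorem}\label{th:density}
Let $f\in C_c^\infty(\mathbb R)$. As $N\to\infty$, uniformly in $M\ge N$ and in $T$,
\begin{equation}\label{density}
\int_0^1f(x(\lambda))\big[\mathcal R_T(\lambda)-\mathcal R^{(2)}(\lambda)\big]d\lambda=\sum_{m\ge1}\hat f_{2m}\,\chi_m+o(1).
\end{equation}
\end{theorem}

\begin{proof}
Both for a symmetry and for $C=0$ we have $W=(1+\epsilon)MN\rho$. Here $\epsilon$ is independent of $\rho$, with mean zero and variance at most $2/L^2$. The eigenvalues of $H$ are $x(\lambda_i)+\epsilon L\lambda_i$. By Taylor's formula, omitting $\epsilon$ changes $\Phi_f$ by at most
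\[
\|f''\|_\infty\av{\Tr\rho^2}\le\|f''\|_\infty\frac{M+N+1}{MN}.
\]
Now apply proposition \ref{pr:main}.
\end{proof}

For $\chi_m=\pm1$, the sum in \eqref{density} is the familiar correction $\pm[\frac14f(2)+\frac14f(-2)-\frac12\hat f_0]$.

\section{Average von Neumann entropy}

Let $E_T$ be the average of $-\sum_i\lambda_i\ln\lambda_i$. Following \cite{KP}, we denote its values in the orthogonal and symplectic classes by $E^{(1)}$ and $E^{(4)*}$. Page's value is
\[
E^{(2)}=\sum_{j=M+1}^{MN}\frac1j-\frac{N-1}{2M}.
\]
All of these refer to the same space $\mathbb C^N\otimes\mathbb C^M$. In particular, both members of each Kramers pair are counted.

Put $u=1+c+rx$, so that $u(H)=W/M$, and let $\varphi(x)=u\ln u$. The independence of $\Tr W$ and $\rho$ gives, as in \cite{Page,KP},
\begin{equation}\label{page}
E_T-E^{(2)}=\tau_{MN}-\frac{\Phi_\varphi(C)-\Phi_\varphi(0)}N,\qquad
\tau_n=\psi\Big(\frac n2+1\Big)+\ln2-\psi(n+1).
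\end{equation}
Here $\psi$ is the digamma function. Its duplication formula shows that $0<\tau_n=O(1/n)$. At $x=2\cos\theta$ we have $u=|1+re^{i\theta}|^2$, and expanding the logarithm gives
\begin{equation}\label{gamma}
\gamma_m:=\hat\varphi_{2m}=\frac{c^m}{2m}\Big(\frac1{2m-1}-\frac c{2m+1}\Big)>0,\qquad \gamma_2\ge\frac{c^2}{30}.
\end{equation}

\begin{theorem}\label{th:entropy}
As $N\to\infty$, uniformly in $M\ge N$ and in $T$,
\begin{equation}\label{entropy}
E_T=E^{(2)}-\frac1N\sum_{m\ge1}\gamma_m\chi_m+o\Big(\frac1M\Big).
\end{equation}
In particular, $E_T\ge E^{(1)}-o(1/M)$ and, for even $M$ and $N$, $E_T\le E^{(4)*}+o(1/M)$.
\end{theorem}

For $M=N$ the two extremes are $E^{(2)}\mp(2\ln2-1)/N+o(1/N)$. When the dimensions are not nearly equal, the bounds hold without an error term. This is our main result.

\begin{theorem}\label{th:main}
For every $\delta>0$ there is $M_0$ with the following property. If $M\ge M_0$ and $2\le N\le M/(1+\delta)$, then every time reversal $T$ of $\mathbb C^N\otimes\mathbb C^M$ satisfies
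\begin{equation}
E_T\ \ge\ E^{(1)}+\frac{N}{200M^2}\,d_+(T)^2 .
\end{equation}
If in addition $M$ and $N$ are even, then
\begin{equation}
E_T\ \le\ E^{(4)*}-\frac{N}{200M^2}\,d_-(T)^2 .
\end{equation}
Thus the minimum is attained only in the orthogonal class, and in even dimensions the maximum is attained only in the symplectic class.
\end{theorem}

Taking $\delta=1$ covers every unequal bipartition of a sufficiently large system of qubits. Theorems \ref{th:entropy} and \ref{th:main} are proved in appendices C and D.

The comparison between the symplectic and unitary classes observed in \cite{KP} needs no asymptotics. We prove the following in appendix E.

\begin{proposition}\label{pr:kramers}
For all even $M\ge N\ge2$,
\[
E^{(4)*}-E^{(2)}=\tau_{MN}+\sum_{m=1}^{N/2}\frac{(M-N+1)(2m+1)+2(N-2m)}{2m(4m^2-1)MN}\prod_{j=0}^{m-1}\frac{N-2j}{M-2j-1}>0 .
\]
\end{proposition}

For $M=N=4$ this gives $E^{(4)*}=1.0638$, in agreement with the value $0.37063+\ln2$ obtained from the table in \cite{KP}.

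Theorem \ref{th:main} depends on the positivity of all the $\gamma_m$, and concavity of the entanglement measure is not enough. For example, $f(x)=|x|$ has $\hat f_{2m}=4(-1)^{m+1}/[\pi(4m^2-1)]$. In the symplectic class the sum in \eqref{density} is then $-0.363\ldots$. For a symplectic symmetry tensored with one controlled-$Z$ gate, $\chi_m=-2^{1-m}$ and the sum is $-0.389\ldots$. The strict inequality persists for $f=\sqrt{x^2+\varepsilon^2}$ with small $\varepsilon$, to which \eqref{density} extends by the tail bound \eqref{tail} below. For large $N$, the concave measure $-\sum_if(x(\lambda_i))$ is therefore not maximized by the symplectic class.

\section{Conclusion}

In large dimensions, the effect of a time reversal on the Schmidt density and on the average entropy is governed by its signed operator Schmidt weights. The orthogonal and symplectic classes are the two cases in which a single weight is present. For large unequal bipartitions they give the exact minimum and, in even dimensions, the exact maximum of the average entropy. We have not proved the exact inequalities for $M/N\to1$ or for small $M$, and we have not computed $M_0$. It would be interesting to know whether they hold in all dimensions.

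\appendix
\numberwithin{equation}{section}

\section{Dependence on the symmetry}

Call a function of $C$ \emph{invariant} if it is unchanged by $C\mapsto UCU^T$ for all product unitaries $U$. These include the scalar phases.

\begin{lemma}\label{le:linear}
Let $P$ be an invariant $C^1$ function on the symmetric contractions. Let $C$ be a symmetry, $C_0$ a product symmetry, and $d=|C-C_0|$. Then
\[
DP(C_0)[C-C_0]=-\tfrac12d^2\,DP(C_0)[C_0].
\]
\end{lemma}

\begin{proof}
The stabilizer of $C_0$ contains a conjugate of $O(N)\times O(M)$ or of $USp(N)\times USp(M)$. This group acts irreducibly on $\mathbb C^N\otimes\mathbb C^M$. If it fixes $B$, it commutes with $BC_0^{-1}$, so $B$ is a multiple of $C_0$. Averaging over the group thus replaces $C-C_0$ by its projection $zC_0$, without changing the derivative. Since $|C|=|C_0|=1$, we have $\operatorname{Re}z=-d^2/2$. Phase invariance gives $DP(C_0)[iC_0]=0$.
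\end{proof}

For a unit vector $v$, $\|X^\dagger v\|^2$ is a sum of $2M$ independent squared Gaussians of variance at most one, with total mean $M$. Bernstein's inequality and a $\frac14$-net of the sphere \cite{Ver} give
\begin{equation}\label{tail}
\mathbb P(\|W-M\|>y)\le2\cdot81^N\exp\big(-\kappa\min(y^2/M,\,y)\big).
\end{equation}
Hence each fixed moment of $e^{\|H\|}$ and of $\|X\|^2/M$ is bounded, uniformly in $N$ and $C$, once $M$ is large. Write $\Phi_t$ for $\Phi_f$ with $f(x)=e^{itx}$.

\begin{lemma}\label{le:second}
Let $M$ be large and $|\operatorname{Im}t|\le1$. With $C$, $C_0$ and $d$ as in lemma \ref{le:linear}, and for all $N\le M$,
\[
|\Phi_t(C)-\Phi_t(0)|\le K(1+|t|)^6,\qquad |\Phi_t(C)-\Phi_t(C_0)|\le K(1+|t|)^6d^2 .
\]
\end{lemma}

\begin{proof}
For symmetric $B$ put
\[
\mathcal D_B=\tfrac12\sum\big(B_{a\alpha,b\beta}\,\partial_{a\alpha}\partial_{b\beta}+\bar B_{a\alpha,b\beta}\,\bar\partial_{a\alpha}\bar\partial_{b\beta}\big).
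\]
Gaussian interpolation gives $\frac d{ds}\av F_{C+sB}=\av{\mathcal D_BF}_{C+sB}$ along segments of contractions. We shall show that at every contraction $C$
\begin{equation}\label{D2}
\big|\av{\mathcal D_B^2\Tr e^{itH}}_C\big|\le K(1+|t|)^6\,\|B\|_2^2/L^2 .
\end{equation}
Phase invariance gives $D\Phi_t(0)=0$. Integrating \eqref{D2} from $0$ then bounds both $\Phi_t(C)-\Phi_t(0)$ and $D\Phi_t(C_0)[C_0]$. Taylor's formula and lemma \ref{le:linear} give the second assertion.

To prove \eqref{D2}, we first estimate three tensors. Define
\[
B^{[1]}_{ac,b\beta}=\sum_\alpha B_{a\alpha,b\beta}\bar X_{c\alpha},\qquad
B^{[2]}_{ac,be}=\sum_{\alpha,\beta}B_{a\alpha,b\beta}\bar X_{c\alpha}\bar X_{e\beta}.
\]
Wick's theorem gives
\[
\av{\|B^{[1]}\|_2^2}=N\|B\|_2^2,\qquad
\av{\|B^{[2]}\|_2^2}\le(N^2+N)\|B\|_2^2+\|\hat B\hat C^\dagger\|_2^2\le3L^2\|B\|_2^2 .
\]
Their higher moments have the corresponding orders, by hypercontractivity \cite{Janson}.

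Next let $G=e^{istH}$ with $0\le s\le1$, and define
\[
Z_{a\beta}=\sum_{\alpha,b}B_{a\alpha,b\beta}(X^\dagger G)_{\alpha b}=\Tr(AX^\dagger G),\qquad A_{b\alpha}=B_{a\alpha,b\beta}.
\]
This function is odd in $X$, so its mean is zero. Its gradient has norm at most
\[
e^{\|H\|}\big(\|A\|_2+2|t|\,\|X\|\,\|AX^\dagger\|_2/L\big),
\]
and $\av{\|AX^\dagger\|_2^2}=N\|A\|_2^2$. For a centred function $F$ of a standard Gaussian vector, $\av{|F|^4}\le K\av{|\nabla F|^4}$ \cite{Pisier}. Summing over $a,\beta$ with Minkowski's inequality gives
\[
\av{\|Z\|_2^4}^{1/2}\le K(1+|t|)^2\|B\|_2^2 .
\]
The same holds with $G^\dagger$ in place of $G$.

Let $x_\alpha$ be the columns of $X$. The only nonzero derivatives of $H$ are
\[
\partial_{a\alpha}H=e_ax_\alpha^\dagger/L,\qquad\bar\partial_{a\alpha}H=x_\alpha e_a^\dagger/L,\qquad
\partial_{a\alpha}\bar\partial_{b\beta}H=\delta_{\alpha\beta}\,e_ae_b^\dagger/L .
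\]
By Duhamel's formula, $\mathcal D_B^2\Tr e^{itH}$ is a bounded sum of simplex integrals of traces. Each trace has $n\in\{2,3,4\}$ such insertions, separated by matrices $G$, and carries a factor $(it)^n$. A mixed derivative always joins the two different copies of $B$. There are two cases.

Suppose every $G$ joins an index of one copy to an index of the other. Up to a power of $e^{\|H\|}$, the Cauchy--Schwarz inequality bounds the contracted trace by
\[
L^{-2}\|B\|_2^2,\qquad L^{-3}\|B^{[1]}\|_2^2,\qquad L^{-4}\|B^{[2]}\|_2^2
\]
for $n=2,3,4$ respectively.

Otherwise each copy has two of its indices joined by a $G$. This happens for one of the two cyclic orders when $n=3$, and for the noncrossing orders when $n=4$. The two copies then form matrices $Z,Z'$ of the above type, or their adjoints. The bounds are $L^{-3}\|Z\|_2\|Z'\|_2$ and $L^{-4}\|X\|^2\|Z\|_2\|Z'\|_2$.

H\"older's inequality, with $N\le L$ and $M\le L^2$, now gives \eqref{D2}.
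\end{proof}

\section{Proof of proposition \ref{pr:main}}

Call a function of $C$ \emph{negligible} if it satisfies both estimates in \eqref{negl}. Put $B=C-C_0$ and $d=|B|\le2$.

\emph{Diagrams.} The average of a Wick-ordered product of traces of total degree $k$ in $W$ vanishes for odd $k$. For $k=2m$ it is a sum of complete contractions of $m$ copies of $C$ with $m$ copies of $\bar C$. Each contraction is a bipartite multigraph of degree four. By repeated use of the Cauchy--Schwarz inequality, its value is at most the product of the Hilbert--Schmidt norms of the tensors at its vertices.

We divide each diagram by $L^k$. It is then an invariant homogeneous polynomial $P(C)=O(1)$. Expanding at $C_0$ and using lemma \ref{le:linear} gives
\begin{equation}\label{expand}
P(C)-P(C_0)=-\tfrac k2d^2P(C_0)+(\text{terms with exactly two vertices }B)+O(d^3).
\end{equation}
In particular, this difference is $O(d^2)$.

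\emph{A single trace.} We claim that
\begin{equation}\label{single}
L^{-2m}\av{\wick{\Tr W^{2m}}}_C-\chi_m(C)\quad\text{is negligible.}
\end{equation}
Write $\Tr W^k=\sum\prod_{i\in\mathbb Z_k}X_{a_i\alpha_i}\bar X_{a_{i+1}\alpha_i}$. A diagram is given by a pairing $\pi$ of the $X$'s and a pairing $\pi'$ of the $\bar X$'s, and it is connected. For $k=2$ the only diagram is $\chi_1$. For $k\ge4$ there are three cases.

(i) Some two vertices are joined by exactly one edge. The connections of odd multiplicity form a simple bipartite graph with even degrees, which therefore contains a cycle. Every vertex on this cycle meets a connection of multiplicity one. So at least four vertices do.

Regard a symmetry as a matrix with one of its four indices as the row index. By unitarity its operator norm is $\sqrt M$ or $\sqrt N$, hence at most $L/\sqrt N$. Contracting first along a single edge at such a vertex gains a factor $N^{-1/2}$. This gain remains available when two vertices carry $B$.

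If (i) fails, the diagram is a cycle of double edges. Either each double edge has two indices of the same subsystem, or each has one index of either subsystem.

(ii) In the first alternative, $\{i,j\}\in\pi$ implies $\{i,j\},\{i-1,j-1\}\in\pi'$. So $\pi=\pi'$ is invariant under rotation, and it pairs $i$ with $i+m$. This one diagram equals $\Tr(\Omega^m\Pi)=\chi_m$.

(iii) In the second alternative, the diagram is the trace of a product of $k$ matrices. At each vertex the indices are split either as $(a\alpha|b\beta)$ or as $(a\beta|b\alpha)$. Not all vertices have the second splitting. Otherwise $\{i,j\}\in\pi$ would imply $\{i-1,j\}\in\pi'$, then $\{i-1,j+1\}\in\pi$, and so on, until a point is paired with itself.

For a symmetry, the first splitting has operator norm one, which gains a factor $1/L$. For $C_0$ both splittings have norm one. The terms of \eqref{expand} with two vertices $B$ therefore gain this factor too.

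In cases (i) and (iii) we obtain
\[
|P(C)|\le KN^{-1/2},\qquad|P(C)-P(C_0)|\le K(N^{-1/2}+d)\,d^2 .
\]
Use the second bound when $d\le N^{-1/6}$ and the first otherwise. This gives $|P(C)-P(C_0)|\le KN^{-1/6}d^2$ and proves \eqref{single}.

\emph{Polynomials.} The Jacobi matrix of $(y-M-N)/L$ has diagonal entries $(2i-2N+1)/L$ and off-diagonal entries $\sqrt{i(i+M-N)}/L$. At bounded distance from $i=N$ these are $O(1/N)$ and $1+O(1/N)$. For a fixed polynomial $f$, the coefficient of a hook of size $k$ in \eqref{hook} is therefore
\[
(-1)^bL^{-k}\big(\hat f_k+O(1/N)\big),\qquad k\le\deg f .
\]
The errors are negligible by \eqref{expand}. The alternating sum of the hook Schur polynomials of size $k$ is $\Tr W^k$ \cite{Mac}. By \eqref{single}, $R_f$ is negligible.

\emph{Smooth functions.} Write $R_t$ for $R_f$ with $f=e^{itx}$. Take any sequence of $N\to\infty$, $M$ and $C\ne C_0$, and consider the functions
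\[
t\mapsto R_t(C),\qquad t\mapsto\big(R_t(C)-R_t(C_0)\big)/d^2 .
\]
They are holomorphic in $|\operatorname{Im}t|<1$. They are bounded there by $K(1+|t|)^6$, by lemmas \ref{le:dist} and \ref{le:second} and the estimate $|\hat f_k|\le K(1+|t|)^3k^{-3}$. By the polynomial case, all their derivatives at $t=0$ tend to zero. By Vitali's theorem they tend to zero locally uniformly, together with their derivatives. Cauchy's formula gives the same polynomial bound for each derivative on the real axis.

Finally, write $x^jh(ax+b)=\int\tilde h(s)e^{isb}\,x^je^{isax}\,ds$, with $\tilde h$ rapidly decreasing. Dominated convergence proves the proposition. \qed

\section{Proof of theorem \ref{th:main}}

It suffices to prove the inequalities eventually along any sequence with $M\to\infty$ and $M\ge(1+\delta)N$. Passing to a subsequence, we may assume that $N\to\infty$ or that $N$ is fixed. Let $C_0$ be a product symmetry of class $\sigma$ nearest to $C$, with time reversal $T_0$. Put $d=d_\sigma(T)$. Let $\Delta$ denote the value at $C$ minus the value at $C_0$. By \eqref{page}, we must show that
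\begin{equation}\label{goal}
-\sigma\Delta\Phi_\varphi\ge c^2d^2/200 .
\end{equation}

Put $4u_0=(1-(1+\delta)^{-1/2})^2$, so that $u\in[4u_0,4]$ for $|x|\le2$. Let $u_1\ge4$ be a large constant. Decompose
\begin{equation}\label{split}
u\ln u=Q(u)+(u-1)^4h(u)+e(u).
\end{equation}
Here $Q$ is the cubic Taylor polynomial at $u=1$, $h\in C_c^\infty(0,\infty)$, $h(1)=1/12$, and $e$ vanishes on $[u_0,u_1]$. The middle term is $c^2g(x)$, where $g(x)=(x+r)^4h(1+c+rx)$.

\emph{The cubic part.} By Wick's theorem, passing from $0$ to a symmetry $C$ increases $\av{\Tr(W-M)^2}$ by $MN\chi_1$. It increases $\av{\Tr(W-M)^3}$ by $3MN(N\chi_1+1)$. Thus
\begin{equation}\label{cubic}
\Phi_Q(C)-\Phi_Q(0)=\tfrac12c(1-c)\chi_1-\frac N{2M^2},
\end{equation}
and $\frac12c(1-c)$ is exactly $\hat Q_2$.

\emph{Exceptional eigenvalues.} For every symmetry, and for $C=0$, we claim that
\begin{equation}\label{rare}
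\mathbb P\big(\operatorname{spec}(W/M)\not\subset[u_0,u_1]\big)\le Ke^{-\kappa M}.
\end{equation}
Estimate \eqref{tail} handles the upper end. It also handles the lower end if $M/N$ exceeds a large constant.

Suppose then that $M/N$ is bounded. For $C=0$ and $N/M\to c_0<1$, the smallest eigenvalue of $W/M$ converges to $(1-\sqrt{c_0})^2\ge4u_0$ \cite[theorem 5.11]{BSbook}. The smallest singular value is a 1-Lipschitz function of $X$. By Gaussian concentration, an eigenvalue below $3u_0$ thus has exponentially small probability when $C=0$.

Apply proposition \ref{pr:main} to a smooth nonnegative function of $u$ that equals one on $[0,2u_0]$ and vanishes beyond $3u_0$. All its coefficients $\hat f_k$ vanish. Hence, for every symmetry, the probability of an eigenvalue below $2u_0$ tends to zero uniformly. Concentration about the median gives \eqref{rare}.

Let $F(X)=\Tr e(W/M)$. By \eqref{rare}, $\av F_C$ and $\av F_0$ are exponentially small in $M$. We need the stronger statement
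\begin{equation}\label{rare2}
|\Delta\av F|\le M^Ke^{-\kappa M}d^2 .
\end{equation}
In an orthonormal basis of $\mathcal V_{T_0}$ we have $C_0=1$ and $C=e^{2iS}$, where $S$ is real symmetric with $\|S\|\le\pi/2$. Then $\|S\|\le\|C-C_0\|_2=Ld$. Couple the two Gaussian vectors by $X=e^{iS}X_0$.

Let $s$ be the smallest singular value of $X_0$. For every matrix $Y$,
\[
|F(X_0+Y)-F(X_0)-DF(X_0)Y|\le M^K(1+\|X_0\|_2+\|Y\|_2)^K(1+s^{-2})\|Y\|_2^2 .
\]
For $\|Y\|_2\le s/2$ this follows from $|e'(u)|+|e''(u)|\le K(u^{-1}+u^2)$. Otherwise it follows from $\|Y\|_2\le2\|Y\|_2^2/s$, because $F$ has a polynomially bounded local Lipschitz constant as a function of the singular values.

Since $T_0$ preserves singular values, $DF(X_0)$ vanishes on $i\mathcal V_{T_0}$. For $Y=X-X_0$ the linear term is therefore $DF(X_0)(\cos S-1)X_0$, which is also quadratic in $d$. We obtain
\[
|F(X)-F(X_0)|\le M^K(1+\|X_0\|_2)^K(1+s^{-2})\,d^2 .
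\]
The left side vanishes unless the event in \eqref{rare} occurs for $X$ or $X_0$.

Moreover, $s^{-2}\le\Tr(X_0X_0^\dagger)^{-1}$. In the real or quaternionic basis, each diagonal entry of this inverse is at most twice the reciprocal of a chi-square variable with at least $M-N+1$ degrees of freedom. Thus $\av{s^{-8}}\le M^K$ for large $M$. H\"older's inequality gives \eqref{rare2}. As $c^2\ge M^{-2}$, this contribution is $o(c^2)d^2$.

\emph{The case $N\to\infty$.} Apply proposition \ref{pr:main} to $g$. With \eqref{cubic} and \eqref{rare2}, it gives
\[
-\sigma\Delta\Phi_\varphi=\sum_{m\ge1}\gamma_m(1-\sigma\chi_m)+o(c^2)d^2 .
\]
Every term of the sum is nonnegative. By \eqref{gamma} and lemma \ref{le:dist}, the term $m=2$ is at least $c^2d^2/120$. This proves \eqref{goal}.

The first estimate in \eqref{negl} gives in the same way
\begin{equation}\label{phi}
\Phi_\varphi(C)-\Phi_\varphi(0)=\sum_{m\ge1}\gamma_m\chi_m+o(c).
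\end{equation}
With \eqref{page}, this proves theorem \ref{th:entropy} for $M\ge2N$.

\emph{The case of fixed $N$.} Now $r\to0$. The Fourier representation of $h$, lemma \ref{le:second} and Cauchy's formula give
\[
\Delta\Phi_g=\tfrac1{12}\Delta\Phi_{x^4}+O(r)d^2 .
\]
In \eqref{hook} for $f=x^4$, the two hooks of size two have Wick averages $L^2(1\pm\chi_1)/2$. They contribute $O(1-\sigma\chi_1)$ to $\Delta\Phi_{x^4}$. For hooks of size four, $f_{N+a,N-1-b}=\sqrt{(N)_\mu(M)_\mu}/L^4$. They therefore contribute exactly $L^{-4}\Delta\av{\wick{\Tr W^4}}$, which involves nine diagrams.

Six diagrams have $\pi\ne\pi'$. With the indices of $\mathbb A$ fixed, each is $L^{-4}$ times the trace of a product of four $M\times M$ blocks of norm at most one. Its value is $O(1/M)$. Since $\|C-C_0\|\le2$, the terms with at least two factors $C-C_0$ are $O(L^{-4}\|C-C_0\|_2^2)=O(d^2/M)$. The linear term has the same order, by lemma \ref{le:linear}.

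Of the three diagrams with $\pi=\pi'$, one is $\chi_2$. The other two equal $N^{-2}\Tr V^2$, where $V=N\Tr_2(\Omega\Pi)$ and $\Tr_2$ is the partial trace. Unitarity of $C$ gives $N\Tr_2\Omega=1$. Hence $\sigma V=1-2P$, where $P$ is $N\Tr_2$ of the part of $\Omega$ in the sector $-\sigma$. We have $0\le P\le1$ and $\Tr P=N(1-\sigma\chi_1)/2$, so $|\Tr V^2-N|\le2N(1-\sigma\chi_1)$.

Collecting the terms, we find
\[
-\sigma\Delta\Phi_\varphi=\Big(\frac c2+O(c^2)\Big)(1-\sigma\chi_1)+\frac{c^2}{12}(1-\sigma\chi_2)+o(c^2)d^2 .
\]
Lemma \ref{le:dist} again gives \eqref{goal}. \qed

\section{Proof of theorem \ref{th:entropy} for $M\le2N$}

We must prove \eqref{phi} when the spectrum may reach zero. In this appendix only, divide $X$ by $\sqrt N$. For $0<\eta\le1$ put
\[
R=(\eta^2+XX^\dagger)^{-1},\qquad R'=(\eta^2+X^\dagger X)^{-1},\qquad Y=X^\dagger R .
\]
Let $\Lambda(\eta)$ be the average of $\ln\det(\eta^2+XX^\dagger)$ at $C$ minus its average at $0$. The main step is the bound
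\begin{equation}\label{Lambda}
|\Lambda(\eta)|\le K\eta^{-9/5},\qquad\eta_*:=N^{-3/8}\le\eta\le1 .
\end{equation}
Averages below are taken at $sC$, where $0\le s\le1$.

\emph{The mean resolvent.} Put
\[
\Gamma=\eta\|\av R\|,\quad g=\frac\eta N\av{\Tr R},\quad g'=\frac\eta N\av{\Tr R'}\ge g,\quad\xi=\frac\eta N\Tr R-g=\frac\eta N\Tr R'-g' .
\]
The matrix $Y$ is odd in $X$, and its differential is
\begin{equation}\label{dY}
dY=\eta^2R'\,dX^\dagger R-Y\,dX\,Y .
\end{equation}
Since $Y^\dagger Y\le R$, we get $|\nabla\Tr BY|^2\le K\eta^{-2}\Tr B^\dagger RB$ for every $N\times M$ matrix $B$. Also $|\nabla\Tr R|^2\le4\eta^{-4}\Tr R$. Let $\Cov Y$ be the Hermitian covariance matrix of the entries of $Y$. The Poincar\'e inequality gives
\begin{equation}\label{poin}
\|\Cov Y\|\le\frac{K\Gamma}{N\eta^3},\qquad\av{\xi^2}\le\frac{K\Gamma}{N^2\eta^3}.
\end{equation}
Gaussian integration by parts in $1-\eta^2R=XY$ gives
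\[
(\eta+g')\,\eta\av R=1-\av{\xi\eta R}+\av{SY},\qquad S_{a\beta}=\frac sN\sum_{\alpha,b}C_{a\alpha,b\beta}Y_{\alpha b}.
\]
For a unit vector $v$, both $\av{\|\eta Rv\|^2}$ and $\av{\|Yv\|^2}$ are at most $\Gamma/\eta$. Also $\av{\|S^\dagger v\|^2}\le MN^{-2}\|\Cov Y\|$. By \eqref{poin}, the last two terms have operator norm at most $K\Gamma/(N\eta^2)$.

Suppose that $\Gamma\le3$ and $\eta\ge\eta_*$. Then $g(\eta+g')=1+o(1)$ and $\Gamma=g(1+o(1))$, so $\Gamma\le2$ for large $N$. Since $\Gamma\le1$ at $\eta=1$, continuity gives
\begin{equation}\label{boot}
\Gamma\le2,\qquad g(\eta+g')\ge\tfrac12\qquad(\eta_*\le\eta\le1).
\end{equation}

\emph{Interpolation.} By \eqref{dY},
\begin{equation}\label{interp}
\Big|\frac d{ds}\av{\ln\det(\eta^2+XX^\dagger)}\Big|=\frac1N\Big|\operatorname{Re}\sum C_{a\alpha,b\beta}\av{Y_{\alpha b}Y_{\beta a}}\Big|\le\sqrt2\,\|\Cov Y\|_2 .
\end{equation}
Here we used $\|\av{Y\otimes Y}\|_2^2=\av{(\Tr Y^\dagger\tilde Y)^2}\le\|\Cov Y\|_2^2$, where $\tilde Y$ is an independent copy of $Y$. For every centred random matrix,
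\begin{equation}\label{hs}
\|\Cov Y\|_2^2\le\|\Cov Y\|\,\av{\|Y\|_2^2}.
\end{equation}
Since $\av{\|Y\|_2^2}\le2N/\eta$, the derivative \eqref{interp} is $O(\eta^{-2})$. Put $t=\eta^{3/5}$. The range $s\ge1-t$ then contributes $O(\eta^{-7/5})$ to $\Lambda$.

For $s\le1-t$, write $X=A+\sqrt t\,Z$. Here $A$ is Gaussian, and $Z$ is an independent complex Ginibre matrix with entries of variance $1/N$. Let $\av\cdot'$ denote the average over $Z$. Put $\omega_1=\eta+tg$, $\omega_2=\eta+tg'$ and $\omega^2=\omega_1\omega_2$. By \eqref{boot}, $\omega^2\ge t^2/2$.

Integration by parts in $Z$, applied to $XY=1-\eta^2R$ and to $Y=X^\dagger R$, gives
\[
A\av Y'+\omega_2\eta\av R'=1-t\av{\xi\eta R}',\qquad
\omega_1\av Y'-A^\dagger\eta\av R'=-t\av{\xi Y}' .
\]
Eliminating $\av R'$, we obtain $Y=Y_0+Y_1+Y_2$, where $Y_2=Y-\av Y'$ and
\[
Y_0=(A^\dagger A+\omega^2)^{-1}A^\dagger,\qquad
Y_1=-t(A^\dagger A+\omega^2)^{-1}\big(A^\dagger\av{\xi\eta R}'+\omega_2\av{\xi Y}'\big).
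\]
All three matrices are centred. Up to constants, they obey the following bounds:
\[
\begin{array}{c|ccc}
 &\|\Cov Y_i\|&\av{\|Y_i\|_2^2}&\|\Cov Y_i\|_2\\ \hline
Y_0&N^{-1}t^{-4}&Nt^{-2}&t^{-3}\\
Y_1&N^{-1}\eta^{-3}&N^{-1}t^2\eta^{-7}&N^{-1}t\eta^{-5}\\
Y_2&N^{-1}t\eta^{-3}&N\eta^{-1}&t^{1/2}\eta^{-2}
\end{array}
\]
The first row follows from \eqref{dY} with $\omega$ in place of $\eta$, and from $\|Y_0\|\le1/\omega$. For the second, use $\Cov Y_1\le2\Cov Y+2\Cov Y_0$, the bound $\|Y_1\|_2\le Kt\sqrt N\eta^{-2}\av{|\xi|}'$, and \eqref{poin}. For the third, apply the Poincar\'e inequality in $Z$ alone. The last column follows from \eqref{hs}.

Since $N^{-1}\le\eta^{8/3}$, every entry in the last column is at most $\eta^{-9/5}$. As $\Cov Y\le3\sum_i\Cov Y_i$, this proves \eqref{Lambda}.

\emph{The entropy.} For $\eta<\eta_*$ we have
\[
0\le\ln\det(\eta_*^2+XX^\dagger)-\ln\det(\eta^2+XX^\dagger)\le\eta_*^2\,\Tr R(\eta_*)\,\ln(\eta_*^2/\eta^2).
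\]
Together with \eqref{Lambda} and \eqref{boot}, this gives, for fixed $0<\varepsilon<1$,
\begin{equation}\label{small}
\int_0^\varepsilon|\Lambda(\sqrt v)|\,dv\le K\varepsilon^{1/10}+KN\eta_*^3=K\varepsilon^{1/10}+o(1).
\end{equation}
For an eigenvalue $y$ of $XX^\dagger$, write
\[
y\ln y=(y+\varepsilon)\ln(y+\varepsilon)-\varepsilon-\int_0^\varepsilon\ln(y+v)\,dv .
\]
Proposition \ref{pr:main} applies to the first term after a smooth cutoff, whose effect is exponentially small by \eqref{tail}. Estimate \eqref{small} controls the contribution of the integral to the averages.

It remains to control its contribution to the Fourier coefficients. On $x=2\cos\theta$, the quantity $y+v$ is a constant multiple of $|1+qe^{i\theta}|^2$, with $1-q\ge\kappa\sqrt v$. The coefficients of $\ln(y+v)$ with $k\ge1$ thus have absolute sum at most $K+\ln(1/v)$, which is integrable at zero.

Let $N\to\infty$ and then $\varepsilon\to0$. Since $y\ln y$ differs from $\varphi/c$ by an affine function, we obtain \eqref{phi}. This completes the proof of theorem \ref{th:entropy}. \qed

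\section{Proof of proposition \ref{pr:kramers}}

Let $S_\mu(X)$ be the Schur functor applied to $X$. It is holomorphic in $X$, and $s_\mu(W)=\|S_\mu(X)\|_2^2$. Hence
\[
\av{\wick{s_\mu(W)}}_C=\|\av{S_\mu(X)}_C\|_2^2 .
\]
In the symplectic class this vanishes unless the representation $\mu$ has a $USp(N)$-invariant vector. That requires all columns of $\mu$ to have even length \cite{Mac}. The only such hooks are $\mu=(1^{2m})$ with $2m\le N$.

For these hooks, the entries of $S_\mu(X)$ are the minors of order $2m$. By phase invariance, a minor has mean zero unless its rows and its columns are unions of Kramers pairs. In that case the quaternionic Gram--Schmidt process gives the mean $2^mm!$. Therefore
\[
\av{\wick{s_\mu(W)}}=(2^mm!)^2\binom{N/2}m\binom{M/2}m=\prod_{j=0}^{m-1}(N-2j)(M-2j).
\]
Both sides of \eqref{hook} are now integrals of $f$ against fixed signed measures with exponential tails. Such measures are determined by their moments, so \eqref{hook} extends to $y\ln y$.

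Put $\nu=M-N$. The generating function of the Laguerre polynomials gives $\partial_\nu L_i^{(\nu)}=\sum_{l<i}L_l^{(\nu)}/(i-l)$. Differentiating their orthogonality relation in $\nu$, we obtain for $i>j$
\[
\int_0^\infty y^\nu e^{-y}\ln y\;L_i^{(\nu)}L_j^{(\nu)}\,dy=-\frac{\Gamma(j+\nu+1)}{j!\,(i-j)} .
\]
Apply the three-term recurrence to $yL_j^{(\nu)}$. For a hook of even size $k$, the coefficient of $\av{\wick{s_\mu(W)}}$ in \eqref{hook} for the function $y\ln y$ becomes
\[
(-1)^b\,\frac{(M-N+1)(k+1)+2(N-1-b)}{k(k^2-1)\,(M)_\mu}.
\]
Set $k=2m$ and $b=2m-1$, and substitute in \eqref{page}. This gives the stated formula, all of whose terms are positive. \qed

\end{document}
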